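# A Square-Root Law for Nonsource Scores in Sparse Gaussian DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward methods order a Gaussian DAG by comparing the conditional variances of the remaining nodes given the selected ones. The HOST algorithm of Shin et al. (2026) avoids estimating these scores at nodes with unselected parents, whose regressions can be dense. We ask how hard the avoided problem is. Suppose a $p$-node DAG has indegree at most $d$, and $k$ unselected nodes affect the target. The regression can then have order $dk$ nonzero coefficients. Nevertheless, given a compatible ordering, order $d\sqrt k\log p$ observations suffice to estimate both the regression and its score, for arbitrary edge weights and error variances. Lower bounds match this up to a factor $\log p$ over a broad range of $d$ and $k$. At indegree two, a single score can require order $\sqrt p$ observations in models that HOST orders from polylogarithmically many. If the parent sets are known, the dependence on $k$ disappears.

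## 1 Introduction

Many algorithms for identifiable Gaussian linear DAGs build an ordering from the front. They score each remaining node by its residual variance given the selected nodes and append a minimizer (Chen et al., 2019; Gao et al., 2022; Daskalakis et al., 2025). For a *source*, whose parents have all been selected, this regression has at most $d$ nonzero coefficients. For a *nonsource*, indirect effects can make it dense.

Shin et al. (2026) show that ordering recovery needs only one-sided control of nonsource scores. They motivate this approach by lower bounds for residual variance estimation in high-dimensional regression (Verzelen and Gassiat, 2018). Those bounds, however, concern a learner who sees only the predictors and the response. A DAG learner also sees every intermediate node, and each such node follows a sparse equation. We therefore ask whether nonsource scores are really hard to estimate and, if so, how hard.

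The answer depends on how local errors combine. The error of a nonsource regression is a sum of nodewise errors weighted by total effects. With known parents, these errors form a martingale and combine in the $\ell_2$ norm of the total effects. With unknown parents, undetectable edges can align, and the $\ell_1$ norm appears. The two norms differ by a factor of up to $\sqrt k$, which turns out to be the minimax cost of not knowing the graph. We prove three results.

- **A square-root upper bound.** Given a compatible ordering, a convex correction of nodewise fits estimates the regression and its score from order $d\sqrt k\log p$ observations. No condition on edge strengths or eigenvalues is needed.
- **Lower bounds and a separation from ordering.** Order $d\sqrt k$ observations are necessary, even with a known ordering, unit error variances, and a constant ordering margin. At indegree two, estimating one score can require $\sqrt p$ observations while HOST orders the graph from $O(\log^3p)$.
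- **No accumulation with known parents.** Local least squares estimates any given nonsource regression from order $d+\log p$ observations, whatever the depth or conditioning. Order $d\log p$ observations give the scores at all ancestral sets simultaneously.

**Table 1.** Sample sizes for a fixed small error, with constants suppressed. The second and third rows measure error relative to the marginal variance of the response. The exponent $c>0$ depends on the accuracy and conditioning. Theorem 4.3 states the ranges of the lower bounds.

| Reference | Regression | Score | Condition |
|---|---|---|---|
| Belloni et al. (2011); Sun and Zhang (2012) | $dk\log p$ | $dk\log p$ | Restricted eigenvalues |
| Dicker (2014); Verzelen and Gassiat (2018) | – | $\sqrt p$ | Known predictor covariance |
| Kong and Valiant (2018) | – | $p^{1-c}$ | Bounded eigenvalues |
| Theorem 4.2 (sufficient) | $d\sqrt k\log p$ | $d\sqrt k\log p$ | Compatible ordering |
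| Theorem 4.3 (necessary) | $d\sqrt k$ | $d\sqrt k$ | Compatible ordering |
| Theorem 4.5 (sufficient) | $d+\log p$ | $d+\log p$ | Known parents |

## 2 Preliminaries

### 2.1 Notation

The node set is $V=[p]$ with $p\ge2$, and $e_a$ is a coordinate vector. Vectors indexed by a subset of $V$ are padded with zeros. We write $\|\cdot\|$ for the Euclidean and operator norms. The data matrix $\mathbf X\in\mathbb R^{n\times p}$ has independent $N(0,\Sigma)$ rows. Put
$$
\|v\|_\Sigma^2=v^\top\Sigma v,\qquad \langle u,v\rangle_n=\frac{(\mathbf Xu)^\top\mathbf Xv}{n},\qquad \|v\|_n^2=\langle v,v\rangle_n,\qquad \Sigma_{\max}=\max_a\Sigma_{aa}.
$$
The constants $c,C$ and those hidden by $\lesssim,\gtrsim,\asymp$ are universal.

### 2.2 Gaussian Linear DAG Models

**Model and scores.** Let
$$
X=B^\top X+\varepsilon,\qquad \varepsilon_a\sim N(0,\sigma_a^2)\ \text{independently},\qquad \sigma_a>0,
$$
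where the support of $B$ is a DAG of indegree at most $d\ge1$. We write $\boldsymbol\varepsilon_a\in\mathbb R^n$ for the sample of errors at node $a$. An ordering is *compatible* if parents precede children. The total effects are the entries of $\Gamma=(I-B)^{-1}$, so that $X_j=\sum_a\Gamma_{aj}\varepsilon_a$ and $\Gamma_{jj}=1$.

A set $S$ is *ancestral* if it contains the parents of its members. In that case $X_S$ and $\varepsilon_S$ determine each other, and descendants of nodes outside $S$ remain outside $S$. For $j\notin S$, the score $\operatorname{Var}(X_j\mid X_S)$ and the population regression vector are
$$
\mathcal S_j(S)=\sum_{a\notin S}\Gamma_{aj}^2\sigma_a^2,\qquad \theta_j(S)=\sum_{a\notin S}\Gamma_{aj}B_{Sa}\tag{1}
$$
(Shin et al., 2026, Section 2.2 and Proposition 3.1). The vector $\theta_j(S)$ is also the effect on $X_j$ of a joint intervention on $X_S$. When $S$ and $j$ are fixed, we write $\mathcal S$ and $\theta$.

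**Ordering margin.** A model has margin $\tau_\star>0$ if, at every ancestral set, each nonsource score exceeds the smallest source score by at least $\tau_\star$. Theorem 4.1 of Shin et al. (2026) states that HOST, with its prescribed penalty $\lambda_{\rm ord}\asymp\sigma_{\max}\sqrt{\Sigma_{\max}\log p/n}$, returns a compatible ordering with probability at least $1-p^{-2}$ if
$$
n\gtrsim\left[\frac{d\Sigma_{\max}}{\lambda_{\min}(\Sigma)}\Big(1+\frac{\sigma_{\max}^2}{\tau_\star}\Big)+\Big(1+\frac{\Sigma_{\max}}{\tau_\star}\Big)^2\right]\log p.\tag{2}
$$

**Losses.** We use the relative excess prediction error and the relative score error,
$$
L_{\rm reg}=\|\widehat\theta-\theta\|_\Sigma^2/\mathcal S,\qquad L_{\rm sc}=|\widehat{\mathcal S}/\mathcal S-1|.
$$

## 3 Error Accumulation Along Directed Paths

### 3.1 The Spread of Total Effects

Define
$$
k_j(S)=\#\{a\notin S:\Gamma_{aj}\ne0\},\qquad
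w_j(S)=\frac{\sum_{a\notin S}|\Gamma_{aj}|\sigma_a}{\big(\sum_{a\notin S}\Gamma_{aj}^2\sigma_a^2\big)^{1/2}}.
$$
We call $w_j(S)$ the *spread*. It satisfies $1\le w_j(S)\le\sqrt{k_j(S)}$ and equals one at a source.

**Motivating example.** Take a directed chain of $k$ unselected nodes that ends at $j$ and has unit coefficients. Give each chain node $d-1$ parents in $S$. By (1), every regression vector with $(d-1)k$ nonzero entries arises this way. An estimator that uses only $(X_S,X_j)$, as a hold-out score does, therefore faces a general regression with that sparsity. Improving on this requires the unselected nodes.

### 3.2 Projecting Local Errors

Let $\Pi$ be the projection onto vectors supported on $S$ that is orthogonal for $\|\cdot\|_\Sigma$. Let $v^\star=e_j-\theta$ represent the population residual, and put $g^\star_a=\Gamma_{aj}\mathbf 1\{a\notin S\}$.

**Lemma 3.1 (Projection Identity).** *We have $v^\star=(I-B)g^\star$. If $v-e_j$ is supported on $S$ and $g_S=0$, then*
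$$
v-v^\star=\Pi\{v-(I-B)g\}.
$$

Appendix B.1 contains the proof. Suppose a matrix $\widehat B$, for which $S$ is also ancestral, is substituted into (1). The lemma gives the plug-in error
$$
\widehat\theta-\theta=\Pi\sum_{a\notin S}\widehat\Gamma_{aj}(\widehat B_{\cdot a}-B_{\cdot a}),\qquad \widehat\Gamma=(I-\widehat B)^{-1}.
$$
This sum can be large when the local errors align. It is still a combination of small sparse vectors, so a second penalized fit can correct it. The identity holds for every $g$ with $g_S=0$, so that fit does not need accurate total effects.

## 4 Estimators and Guarantees

**Penalty.** For a group size $m\in[p]$, define
$$
\mathcal N(u)=\min\Big\{\sum_{|T|=m}\|u^{(T)}\|_n:\ \sum_Tu^{(T)}=u,\ \operatorname{supp}u^{(T)}\subseteq T\Big\}.
$$
For $n\ge m$ this is almost surely a norm. It is a latent group Lasso penalty (Jacob et al., 2009), and it reduces to a weighted $\ell_1$ norm when $m=1$.

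**Pilot fits.** A *pilot* is a matrix $\widehat B$ together with radii $\rho_a>0$, all possibly data-dependent. It is *valid* if $\mathcal N(\widehat B_{\cdot a}-B_{\cdot a})\le\rho_a$ for every $a$.

**Correction.** With $\lambda=C_0\sqrt{m\log p/n}$ for a sufficiently large constant $C_0$, solve the convex program
$$
\min_{\substack{\operatorname{supp}(v-e_j)\subseteq S\\ g_S=0}}\ \Big\{\|v\|_n+\lambda\,\mathcal N\big(v-(I-\widehat B)g\big)+\lambda\sum_{a\notin S}\rho_a|g_a|\Big\}.\tag{3}
$$
Let $\widehat{\mathcal S}$ be the square of the optimal value, and set $\widehat\theta=e_j-\widehat v$ for a minimizer $(\widehat v,\widehat g)$.

> **Algorithm 1. Corrected nonsource regression**
>
> **Input:** data, a compatible ordering, the bound $d$, an ancestral set $S$, and $j\notin S$.
>
> 1. For each $a$, let $\widehat B_{\cdot a}$ minimize $\|e_a-b\|_n$ over $d$-sparse $b$ supported on the predecessors of $a$. Let $\widehat\sigma_a$ be the minimum.
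> 2. Set $m=\min\{2d,p\}$ and $\rho_a=C_0\widehat\sigma_a\sqrt{d\log p/n}$.
> 3. Return $(\widehat\theta,\widehat{\mathcal S})$ from (3).

### 4.1 Theoretical Guarantees

Unless stated otherwise, $S$ and $j$ are fixed. Write $\widetilde\sigma=\|v^\star\|_n$. Then $\widetilde\sigma^2$ is the score estimate of an oracle that knows $\theta$, and $n\widetilde\sigma^2/\mathcal S\sim\chi_n^2$.

**Proposition 4.1 (Oracle Inequality).** *Suppose $n\ge Cm\log p$. With probability at least $1-p^{-4}$, every valid pilot satisfies*
$$
\widetilde\sigma\le\widehat{\mathcal S}^{1/2}\le\widetilde\sigma+2\lambda\rho,\qquad
\|\widehat\theta-\theta\|_\Sigma^2\le32\widetilde\sigma\lambda\rho+64\lambda^2\rho^2,
$$
*where $\rho=\sum_{a\notin S}\rho_a|\Gamma_{aj}|$.*

The pilot error enters only after multiplication by $\lambda$. This gives the following rate.

**Theorem 4.2 (Unknown Parents).** *Run Algorithm 1 with any compatible ordering, which may depend on the data. If $n\ge Cd\,w_j(S)\log p$ and $0<t\le n$, then with probability at least $1-p^{-3}-2e^{-t}$,*
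$$
L_{\rm reg}\lesssim\frac{d\,w_j(S)\log p}{n},\qquad
L_{\rm sc}\lesssim\sqrt{\frac tn}+\frac{d\,w_j(S)\log p}{n}.
$$

Both results are proved in Appendix B. Algorithm 1 solves $p^{O(d)}$ least squares problems and a second-order cone program with $p^{O(d)}$ variables. Appendix B.4 gives a version of polynomial size for all $d$, at the cost of a conditioning factor.

For the lower bounds, let $\mathcal M(p,d,k)$ consist of all triples (model, $S$, $j$) in which $1,\dots,p$ is a compatible ordering, the indegree is at most $d$, and $k_j(S)\le k$. An estimator receives $\mathbf X$, $S$, $j$, and the class parameters. Define $\mathfrak R_{\rm reg}$ as the infimum of $\epsilon$ such that some estimator has $\mathbb P(L_{\rm reg}>\epsilon)\le1/4$ throughout the class. Define $\mathfrak R_{\rm sc}$ in the same way.

**Theorem 4.3 (Minimax Lower Bounds).** *There is a universal $k_0$ with the following property. If $d\ge2$ and $\max\{k_0,d^2\}\le k\le p$, then*
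$$
\mathfrak R_{\rm reg}\gtrsim\min\Big\{1,\frac{d\sqrt k}{n}\Big\}.
$$
*If also $k\le p/d^2$, then*
$$
\mathfrak R_{\rm sc}\gtrsim\frac1{\sqrt n}+\min\Big\{1,\frac{d\sqrt k}{n}\Big\}.
$$
*The terms involving $k$ remain valid on the subclass with unit error variances and margin $1/4$.*

The proof, in Appendix C, hides order $d\sqrt k$ common parents among many candidates. Each has order $\sqrt k$ children, joined to it by edges of size about $n^{-1/2}$, and a binary tree sums the children.

In these ranges, Theorems 4.2 and 4.3 determine the sample size for each small target error up to a factor $\log p$. The restriction $d\ge2$ is needed, since $\theta$ has at most one nonzero entry when $d=1$.

**Corollary 4.4 (Scores Are Harder Than Orderings).** *Restrict attention to models with indegree at most two, unit error variances, and margin $1/4$.*

1. *For large $p$, on the subclass with $\Sigma_{\max}\le C\log p$ and $\lambda_{\min}(\Sigma)^{-1}\le C\log p$, both minimax errors are at least $c\min\{1,\sqrt p/n\}$. HOST orders each such model from $O(\log^3p)$ observations.*
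2. *For each $\nu\in(0,1]$ there are $M_\nu,c_\nu>0$ such that, on the subclass with $M_\nu^{-1}I\preceq\Sigma\preceq M_\nu I$, both minimax errors are at least $c_\nu n^{-\nu}$ whenever $p\ge Cn^2$. HOST orders each such model from $O_\nu(\log p)$ observations.*

Thus the guarantee (2) could not have been obtained by estimating all scores accurately, with any estimator.

Now suppose the parent sets are known. Let $\widehat B$ contain the local ordinary least squares (OLS) coefficients, and let $\widehat\sigma_a^2$ be the residual sum of squares divided by $n$. Substitute these quantities and $\widehat\Gamma=(I-\widehat B)^{-1}$ into (1).

**Theorem 4.5 (Known Parents).** *In every Gaussian linear DAG model, the plug-in estimates satisfy the following.*

1. *If $n\ge C(d+\log p)$, then for fixed $(S,j)$, with probability at least $1-p^{-3}$,*
$$
L_{\rm reg}\lesssim\frac{d+\log p}{n},\qquad L_{\rm sc}\lesssim\sqrt{\frac{\log p}{n}}+\frac dn.
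$$
2. *If $n\ge Cd\log p$, then with probability at least $1-p^{-3}$,*
$$
\max_{S\ \mathrm{ancestral}}\ \max_{j\notin S}\Big|\frac{\widehat{\mathcal S}_j(S)}{\mathcal S_j(S)}-1\Big|\lesssim\sqrt{\frac{d\log p}{n}}.
$$

Appendix D contains the proof. Whenever HOST recovers the graph exactly, these are the fits it has already stored. Nonsource scores are therefore hard under its ordering assumptions and easy under its exact-recovery assumptions.

### 4.2 Comparison with Existing Methods

Sparse regression of $X_j$ on $X_S$ has error of order $dk\log p/n$ under design conditions (Belloni et al., 2011; Sun and Zhang, 2012). Theorem 4.2 replaces $k$ by $\sqrt k$. For dense regressions, the variance estimation rate $n^{-1/2}+\sqrt p/n$ is available when the predictor covariance is known (Dicker, 2014; Verzelen and Gassiat, 2018). When it is unknown, the required exponent of $p$ approaches one as the target error decreases (Kong and Valiant, 2018). For bounded indegree, Theorem 4.2 attains the exponent $1/2$ with unknown, arbitrarily conditioned covariance, and it also learns the predictor.

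For known graphs, Guo and Perković (2022) establish efficiency of recursive least squares in fixed dimension. Bhattacharyya et al. (2022) learn the joint distribution with a sample size that grows with the number of edges. Karlsson et al. (2022) show that intermediate observations improve prediction in linear time series. Theorem 4.5 gives finite-sample bounds in which the graph enters only through $d$ and $\log p$. Zhao (2026) studies the effect of one weak edge on confidence intervals, whereas our lower bounds arise from many weak edges acting together.

Several techniques are borrowed. Program (3) combines the square-root Lasso (Belloni et al., 2011) with penalized correction of a pilot, as in transfer learning (Li et al., 2022). Hiding active variables among candidates follows Ingster et al. (2010). Revealing the errors in topological order to obtain a martingale follows the parent-recovery proof of Shin et al. (2026).

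## 5 Conclusion

A nonsource regression can have order $dk$ nonzero coefficients, but up to logarithms its statistical cost is $d\sqrt k$. With known parents the cost falls to $d$. The lower bounds show that one-sided score control is necessary for the ordering guarantee of HOST, and that the obstacle is the alignment of undetectable edges.

Our upper and lower bounds differ by a factor $\log p$. The dependence on $d$ outside the ranges of Theorem 4.3 and the exact rate under fixed eigenvalue bounds remain open.

## Appendix A. Auxiliary Lemmas

**Lemma A.1 (Laurent and Massart, 2000).** *If $Z\sim\chi_r^2$ and $t>0$, then each of $\mathbb P(Z\ge r+2\sqrt{rt}+2t)$ and $\mathbb P(Z\le r-2\sqrt{rt})$ is at most $e^{-t}$.*

**Lemma A.2 (Gordon, 1988).** *Let $\mathcal T$ be a fixed nonempty closed subset of $\{x:\|x\|_\Sigma=1\}$, with width $\omega=\mathbb E\sup_{x\in\mathcal T}z^\top x$ for $z\sim N(0,\Sigma)$. With probability at least $1-2e^{-t^2/2}$,*
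$$
\sqrt{n-1}-\omega-t\le\|\mathbf Xx\|\le\sqrt n+\omega+t\qquad(x\in\mathcal T).
$$

The unit sphere of an $m$-dimensional subspace has width at most $\sqrt m$.

**Lemma A.3 (Conditionally Gaussian sums).** *Let $\xi_1,\dots,\xi_p$ be adapted vectors with $\xi_b\mid\mathcal F_{b-1}\sim N(0,K_b)$. Suppose $\operatorname{rank}K_b\le d$ and $\|K_b\|\le\kappa_b$ for deterministic $\kappa_b$. Put $M=\sum_b\xi_b$ and $\kappa=\sum_b\kappa_b$. For $t>0$:*

1. *$\mathbb P\{\|M\|^2>\kappa(2d+4t)\}\le e^{-t}$.*
2. *For fixed $x$, $\mathbb P\{|x^\top M|>\|x\|\sqrt{2\kappa t}\}\le2e^{-t}$.*
3. *In the scalar case, with $Q=\sum_bK_b$, $\mathbb P\{M^2>(Q+\kappa/p)(2t+\log(1+p))\}\le e^{-t}$.*

*Proof.* Assume $\kappa>0$, since otherwise $M=0$. Let $M_b=\sum_{c\le b}\xi_c$ and $\phi_b=(4\kappa-2\sum_{c>b}\kappa_c)^{-1}$, so that $1-2\phi_b\kappa_b=\phi_b/\phi_{b-1}$. Gaussian integration gives
$$
\begin{aligned}
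\mathbb E[e^{\phi_b\|M_b\|^2}\mid\mathcal F_{b-1}]
&=\det(I-2\phi_bK_b)^{-1/2}\exp\{\phi_bM_{b-1}^\top(I-2\phi_bK_b)^{-1}M_{b-1}\}\\
&\le(\phi_{b-1}/\phi_b)^{d/2}e^{\phi_{b-1}\|M_{b-1}\|^2}.
\end{aligned}
$$
The factors telescope to give $\mathbb Ee^{\|M\|^2/(4\kappa)}\le2^{d/2}$. Markov's inequality proves part 1. Part 2 follows from $\mathbb Ee^{ux^\top M}\le e^{u^2\kappa\|x\|^2/2}$.

Part 3 uses the method of mixtures (de la Peña et al., 2004). Integrate $\mathbb Ee^{uM-u^2Q/2}=1$ over $u\sim N(0,1/y)$ with $y=\kappa/p$. This gives
$$
\mathbb E\Big[\sqrt{y/(y+Q)}\,e^{M^2/\{2(y+Q)\}}\Big]=1.
$$
Since $Q\le\kappa$, the square root is at least $(1+p)^{-1/2}$, and Markov's inequality applies. ∎

## Appendix B. Guarantees with Unknown Parents

### B.1 Proof of Lemma 3.1

For every $g$, we have $\{(I-B)g\}^\top X=g^\top\varepsilon$. The residual of $X_j$ given $X_S$ is $g^{\star\top}\varepsilon$, which proves the first claim.

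If $g_S=0$, then $g^\top\varepsilon$ is independent of $X_S$, so $\Pi(I-B)g=0$. In particular $\Pi v^\star=0$. Since $v-v^\star$ is supported on $S$, it equals $\Pi(v-v^\star)=\Pi\{v-(I-B)g\}$. ∎

### B.2 Proof of Proposition 4.1

**Setup.** Let $\mathcal K$ be the convex hull of
$$
\{\Pi u:\ u\text{ is }m\text{-sparse},\ \|u\|_\Sigma\le1\}.
$$
This set is deterministic, compact, and symmetric. The map $\Pi$ contracts $\|\cdot\|_\Sigma$. Hence, for $z\sim N(0,\Sigma)$, the variable $\sup_{x\in\mathcal K}z^\top x$ is bounded by a maximum of at most $p^m$ chi variables, each with at most $m$ degrees of freedom. By Lemma A.1, for large $C_0$, its mean and its $(1-p^{-6})$-quantile are both at most $\lambda\sqrt n/4$.

We use three events. Each fails with probability at most $p^{-6}$, and none depends on the pilot.

First, Lemma A.2 and a union bound give $\|u\|_\Sigma/2\le\|u\|_n\le2\|u\|_\Sigma$ for all $m$-sparse $u$. On this event, $\Pi u\in2\mathcal N(u)\mathcal K$ for every $u\in\mathbb R^p$.

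Second, $\mathbf r=\mathbf Xv^\star$ is independent of $\mathbf X_S$, so $z=\mathbf X_S^\top\mathbf r/\|\mathbf r\|\sim N(0,\Sigma_{SS})$. For $x$ supported on $S$, we have $\langle v^\star,x\rangle_n=\widetilde\sigma z^\top x/\sqrt n$. The quantile bound and the first event give
$$
|\langle v^\star,\Pi u\rangle_n|\le\tfrac12\lambda\widetilde\sigma\,\mathcal N(u)\qquad(u\in\mathbb R^p).\tag{4}
$$

Third, the set $\{x\in\lambda^{-1}\mathcal K:\|x\|_\Sigma=1\}$, if nonempty, has width at most $\sqrt n/4$. Lemma A.2 gives $\|x\|_n\ge1/2$ on it. If $\|\Pi u\|_\Sigma>2\lambda\mathcal N(u)$, then $\Pi u/\|\Pi u\|_\Sigma$ belongs to this set. Therefore
$$
\|\Pi u\|_\Sigma\le2\max\{\|\Pi u\|_n,\lambda\mathcal N(u)\}\qquad(u\in\mathbb R^p).\tag{5}
$$
The three events hold together with probability at least $1-3p^{-6}\ge1-p^{-4}$.

**Completion of the proof.** Let $J(v,g)$ be the objective in (3). For feasible $(v,g)$, put
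$$
u=v-(I-B)g=\{v-(I-\widehat B)g\}-(\widehat B-B)g.
$$
Lemma 3.1 gives $v=v^\star+\Pi u$. By Cauchy–Schwarz and (4),
$$
\|v\|_n\ge\langle v^\star,v\rangle_n/\widetilde\sigma\ge\widetilde\sigma-\tfrac12\lambda\mathcal N(u).
$$
Validity of the pilot and the triangle inequality now yield
$$
J(v,g)\ge\|v\|_n+\lambda\mathcal N(u)\ge\widetilde\sigma+\tfrac12\lambda\mathcal N(u).\tag{6}
$$
Also $v^\star-(I-\widehat B)g^\star=(\widehat B-B)g^\star$, so $J(v^\star,g^\star)\le\widetilde\sigma+2\lambda\rho$. These inequalities prove the score bounds.

At a minimizer, (6) implies $\mathcal N(\widehat u)\le4\rho$ and $\|\widehat v\|_n\le\widetilde\sigma+2\lambda\rho$. Using (4) again,
$$
\|\Pi\widehat u\|_n^2=\|\widehat v\|_n^2-\widetilde\sigma^2-2\langle v^\star,\Pi\widehat u\rangle_n\le8\widetilde\sigma\lambda\rho+4\lambda^2\rho^2.
$$
Since $\widehat\theta-\theta=-\Pi\widehat u$, inequality (5) gives the regression bound. ∎

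### B.3 Proof of Theorem 4.2

For a set $T\not\ni a$ of nondescendants of $a$, the matrix $\mathbf X_T$ is independent of $\boldsymbol\varepsilon_a$. Let $P_T$ project onto its column space. By Lemma A.1, with probability at least $1-p^{-4}$,
$$
\|P_T\boldsymbol\varepsilon_a\|\le C_1\sigma_a\sqrt{d\log p},\qquad
\tfrac34\sigma_a\le\|\boldsymbol\varepsilon_a\|/\sqrt n\le\tfrac54\sigma_a
$$
for every $a$ and every such $T$ with $|T|\le2d$. Here $C_1$ is universal, and the event does not depend on the ordering.

For any compatible ordering, $B_{\cdot a}$ is feasible in step 1. The error $\Delta=\widehat B_{\cdot a}-B_{\cdot a}$ is supported on one of these sets $T$. The inequality $\|\boldsymbol\varepsilon_a-\mathbf X\Delta\|\le\|\boldsymbol\varepsilon_a\|$ gives $\|\mathbf X\Delta\|\le2\|P_T\boldsymbol\varepsilon_a\|$. Thus
$$
\mathcal N(\Delta)\le\|\Delta\|_n\le2C_1\sigma_a\sqrt{d\log p/n}\le\sigma_a/4.
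$$
It follows that $\sigma_a/2\le\widehat\sigma_a\le2\sigma_a$. The pilot is therefore valid when $C_0\ge4C_1$, and
$$
\lambda\rho\lesssim\frac{d\log p}{n}\sum_{a\notin S}|\Gamma_{aj}|\sigma_a=\frac{d\,w_j(S)\log p}{n}\sqrt{\mathcal S}.
$$
Lemma A.1 also gives $|\widetilde\sigma^2/\mathcal S-1|\le4\sqrt{t/n}$ with probability at least $1-2e^{-t}$. Substitute these bounds into Proposition 4.1. The sample-size condition absorbs the quadratic terms. ∎

### B.4 A Program of Polynomial Size

Take $m=1$, and let $\widehat B_{\cdot a}$ be the first-fold Lasso fit that HOST computes when it selects $a$. Under the conditions of (2), the proof of Lemma B.7 in Shin et al. (2026) bounds the $\ell_1$ error of this fit by $48d\lambda_{\rm ord}/\lambda_{\min}(\Sigma)$. The bound holds for all ancestral sets and their sources, with probability at least $1-6p^{-6}$.

On that event, the first event of Appendix B.2, and the event that the ordering is compatible, the radii
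$$
\rho_a=96d\lambda_{\rm ord}\sqrt{\Sigma_{\max}}/\lambda_{\min}(\Sigma)
$$
are valid. Proposition 4.1 then gives the bounds of Theorem 4.2 with $w_j(S)$ multiplied throughout by $\sigma_{\max}\Sigma_{\max}/\{\sigma_{\min}\lambda_{\min}(\Sigma)\}$ and an additional failure probability $O(p^{-2})$. The program has $O(p)$ variables, but these radii must be supplied.

## Appendix C. Proofs of the Lower Bounds

### C.1 Setup

Fix a small universal $c_1>0$, and then a sufficiently large integer $k_0$. Let $h$ be the largest power of two not exceeding $c_1\sqrt k$, and set
$$
N=h^2=2^H,\qquad D=d-1,\qquad s=Dh,\qquad q=\lfloor p/(8s)\rfloor.
$$
Since $d^2\le k\le p$,
$$
c_1d\sqrt k/4\le s\le c_1d\sqrt k\le c_1k,\qquad q\ge p/(16s)\ge1/(16c_1).\tag{7}
$$
The minimax errors are nonincreasing in $n$. For the terms involving $k$, we may therefore replace $n$ by $\max\{n,s\}$ and assume $n\ge s$. Put $\delta=1/(2\sqrt n)$. All error variances are one.

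**Fixed edges.** The nodes are ordered as follows.

1. Two *pools*, numbered $0$ and $1$, consist of parentless nodes. Each pool has $s$ blocks of $q$ nodes. Blocks are indexed by $i\in[D]\times[h]$.
2. A directed *chain* has $2sq+N/2$ nodes and coefficients $1/2$. Each of its first $2sq$ nodes also has a distinct pool node as a parent, with coefficient $1/2$.
3. A complete binary *tree* with $N$ leaves is directed toward its root $j$. Edges out of leaves have coefficient $\mu/\sqrt2$, and its other edges have coefficient $\alpha/\sqrt2$. Here $2^{-1/2}\le\alpha\le1$ and $\mu\ge\alpha$ are chosen later. Each pair of sibling leaves has its own parent among the last $N/2$ chain nodes, with coefficients $1/2$ and $-1/2$.

This uses at most $p/2+3N\le p$ nodes. Any remaining nodes are isolated. Let $S$ be pool $0$.

**Hidden edges.** Draw $U_i$ uniformly from $[q]$ for each block $i$. For each leaf $a$ and each $l\in[D]$, draw a label that equals $0$ with probability $1/2$ and each element of $[h]$ with probability $1/(2h)$. All draws are independent. For $i=(l,r)$, let $G_i$ be the set of leaves whose $l$th label is $r$.

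Under hypothesis $\mathsf H_\iota$, for $\iota\in\{0,1\}$, node $U_i$ of block $i$ in pool $\iota$ is a parent of every leaf in $G_i$, with coefficient $\delta$. We call these $s$ pool nodes *active*.

Let $\mathcal G$ be the event that $h/4\le|G_i|\le h$ for all $i$. Each $|G_i|$ is binomial with mean $h/2$, so Chernoff's bound gives $\mathbb P(\mathcal G^c)\le2se^{-h/16}\le0.01$.

### C.2 Properties of the Models

Every node has at most $d$ parents, and the displayed ordering is compatible with every realization.

The margin is at least $1/4$. To see this, fix any ancestral set. Sources have score one. If a leaf is a nonsource, then its chain parent is unselected, because every pool node is an ancestor of that parent. The total effect of this parent on the leaf is $\pm1/2$. For any other nonsource, the last unselected parent in the ordering has total effect equal to its direct effect, of magnitude at least $1/2$. In both cases (1) gives a score of at least $5/4$.

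Each leaf has total effect $\beta/h$ on $j$, where $\beta=\mu\alpha^{H-1}$. Paths through the chain cancel in sibling pairs. The only other nodes with nonzero total effect are the internal tree nodes and the active nodes. Hence $k_j(S)\le2N+s\le k$.

The active node of block $i$ has total effect $\gamma_i=\beta\delta|G_i|/h$. Define
$$
\mathcal S_0=\beta^2+\sum_{r=0}^{H-1}\alpha^{2r},\qquad \eta=\frac{\beta^2s}{64n\mathcal S_0}\le1.
$$
On $\mathcal G$ we have $\gamma_i^2\ge\beta^2\delta^2/16=\eta\mathcal S_0/s$. Equation (1) therefore gives the following on $\mathcal G$.

- Under $\mathsf H_0$, the score is $\mathcal S_0$. In block $i$, the vector $\theta$ equals $\gamma_i$ at position $U_i$ and zero elsewhere.
- Under $\mathsf H_1$, the score is $\mathcal S_0+\sum_i\gamma_i^2\ge(1+\eta)\mathcal S_0$.

### C.3 Information About the Hidden Edges

Let $\mathbf Z=(\mathbf Z_{i,u})$ be the data columns of the pool containing the active nodes. After its chain term is subtracted, the column of leaf $a$ is
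$$
\mathbf Y_a=\delta\sum_{i:\,a\in G_i}\mathbf Z_{i,U_i}+\boldsymbol\varepsilon_a.
$$
The full data are a fixed function of the two pools, $\mathbf Y$, and the independent errors of the remaining nodes. This function is the same under both hypotheses.

Put $\bar z=z\mathbf 1\{\|z\|^2\le4n\}$, and define $\bar{\mathbf Y}$ by replacing each $\mathbf Z_{i,U_i}$ with $\bar{\mathbf Z}_{i,U_i}$ in the last display. By Lemma A.1 and $n\ge s$,
$$
\mathbb P(\bar{\mathbf Y}\ne\mathbf Y)\le se^{-n/2}\le0.01.\tag{8}
$$

**Lemma C.1.** *The mutual informations satisfy $I(\mathbf Z;\bar{\mathbf Y})\le e^6s/q$ and $I(U_i;\mathbf Z,\bar{\mathbf Y})\le6$ for every $i$.*

*Proof.* Write $\mathbf Z_i$ for block $i$, and condition on $\mathcal H_i=(\mathbf Z_{i'},U_{i'},G_{i'})_{i'\ne i}$. This collection is independent of $(\mathbf Z_i,U_i)$. Subtract from $\bar{\mathbf Y}$ the known contributions of the other blocks.

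Let $i=(l,r)$. Leaves that belong to another group with the same $l$ now carry only independent noise. Each of the other leaves belongs to $G_i$ independently with probability $\pi=1/(h+1)$. Given $\mathbf Z_{i,U_i}=z$, their columns are therefore independent with law
$$
P_z=(1-\pi)N(0,I_n)+\pi N(\delta\bar z,I_n).
$$
Let $\varphi_x$ be the density of $N(x,I_n)$. Since $\delta^2\|\bar z\|^2\le1$, for all $z,z'$,
$$
\chi^2(P_z\|P_{z'})\le\frac{\pi^2}{1-\pi}\int\frac{(\varphi_{\delta\bar z}-\varphi_{\delta\bar z'})^2}{\varphi_0}
\le\frac{e^{\delta^2\|\bar z\|^2}+e^{\delta^2\|\bar z'\|^2}}{h(h+1)}\le\frac6{h^2}.
$$
Let $f_z$ be the joint density of these at most $h^2$ columns. Tensorization gives $\chi^2(f_z\|f_{z'})\le e^6$ and $\mathrm{KL}(f_z\|f_{z'})\le6$. In particular,
$$
I(U_i;\mathbf Z,\bar{\mathbf Y})\le I(U_i;\bar{\mathbf Y}\mid\mathbf Z_i,\mathcal H_i)\le6.
$$

Now let $z,z'$ be independent $N(0,I_n)$ vectors, and put $f=\mathbb Ef_z$. Given $\mathbf Z_i$, the columns have density $q^{-1}\sum_uf_{\mathbf Z_{i,u}}$. The summands are independent with mean $f$, so cross terms vanish and
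$$
\mathbb E\,\chi^2\Big(\frac1q\sum_uf_{\mathbf Z_{i,u}}\,\Big\|\,f\Big)=\frac1q\mathbb E\,\chi^2(f_z\|f)\le\frac1q\mathbb E\,\chi^2(f_z\|f_{z'})\le\frac{e^6}{q}.
$$
The first inequality is convexity in the second argument. Since $\mathrm{KL}\le\chi^2$, we obtain $I(\mathbf Z_i;\bar{\mathbf Y}\mid\mathcal H_i)\le e^6/q$. Finally, the chain rule and independence of the blocks give
$$
I(\mathbf Z;\bar{\mathbf Y})\le\sum_iI(\mathbf Z_i;\bar{\mathbf Y},\mathcal H_i)=\sum_iI(\mathbf Z_i;\bar{\mathbf Y}\mid\mathcal H_i)\le e^6s/q.\qquad∎
$$

### C.4 Completion of the Proof of Theorem 4.3

**Regression.** Work under $\mathsf H_0$. Given any estimator, let $\widehat U_i$ maximize $\widehat\theta$ within block $i$. If $\widehat U_i\ne U_i$, these two coordinates contribute at least $\gamma_i^2/2$ to $\|\widehat\theta-\theta\|^2$. This norm is the prediction norm because $\Sigma_{SS}=I$.

For data built from $\bar{\mathbf Y}$, Lemma C.1 and Fano's inequality give
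$$
\mathbb P(\widehat U_i=U_i)\le(6+\log2)/\log q\le1/20,
$$
by (7) and the choice of $c_1$. By Markov's inequality, more than half of the blocks are wrong with probability at least $0.9$.

Using (8), with probability at least $0.88$ the event $\mathcal G$ holds and the actual data give
$$
L_{\rm reg}>\frac s2\cdot\frac{\eta}{2s}=\frac\eta4.
$$
Some realization in $\mathcal G$ therefore has failure probability above $1/4$, so $\mathfrak R_{\rm reg}\ge\eta/4$.

**Score.** If $k\le p/d^2$, then (7) gives $s/q\le16c_1^2$. Consider the reference law under which the two pools and $\bar{\mathbf Y}$ are independent, each with its own marginal. This law is the same for both hypotheses. By (8), Lemma C.1, and Pinsker's inequality, each data mixture is within total variation $0.01+\sqrt{8e^6}\,c_1\le0.1$ of the data law it induces. The two mixtures are thus within $0.2$ of each other.

Suppose an estimator has $L_{\rm sc}\le\eta/4$ with probability at least $3/4$ for every realization in $\mathcal G$. Reject $\mathsf H_0$ when $\widehat{\mathcal S}>(1+\eta/4)\mathcal S_0$. Since $(1+\eta)(1-\eta/4)\ge1+\eta/2$, the two error probabilities sum to at most $2(0.25+0.01)=0.52$. The total variation bound forces this sum to be at least $0.8$, a contradiction. Hence $\mathfrak R_{\rm sc}\ge\eta/4$.

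**Choice of weights.** Take $\mu=\sqrt H$ and $\alpha=1$. Then $\beta^2=H$, $\mathcal S_0=2H$, and $\eta=s/(128n)$. By (7), this proves both terms involving $k$.

For the remaining term, use the original $n$, the empty graph, and $\sigma_j^2\in\{1,1+c/\sqrt n\}$. The two sample laws have divergence at most $c^2$, and the same testing argument gives $\mathfrak R_{\rm sc}\gtrsim n^{-1/2}$. ∎

### C.5 Proof of Corollary 4.4

Appendix C.4 uses only realizations in $\mathcal G$ and yields the bound $\eta/4$ for every admissible $(\mu,\alpha)$. It remains to check the eigenvalues.

Partition $B$ into pools, chain, and tree. It is block triangular, with diagonal blocks of norms at most $0$, $1/2$, and $\mu$. The last bound holds because the tree columns have disjoint supports. On $\mathcal G$, the hidden-edge matrix has at most $h$ nonzero entries per row and $D$ per column, so its norm is at most $\delta\sqrt s\le1/2$. The other off-diagonal blocks have norm at most one. Thus
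$$
\lambda_{\min}(\Sigma)^{-1}=\|I-B\|^2\lesssim1+\mu^2.
$$

For part 1, take $d=2$, $k=\lfloor p/4\rfloor$, $\mu=\sqrt H$, and $\alpha=1$. Block inversion shows that the joint covariance of the pools, chain, and leaves has bounded norm. Each internal tree node is a linear form in the leaves with squared coefficient norm $H$, plus independent noise of variance at most $H$. Hence $\Sigma_{\max}$ and $\lambda_{\min}(\Sigma)^{-1}$ are $O(H)=O(\log p)$. Condition (2) is then met by $n\asymp\log^3p$.

For part 2, take $d=2$, $k=k_0n^2$, and $\mu=\alpha=2^{-\nu/4}$, with $p\ge4k$. The diagonal blocks of $I-B$ have inverses of norm at most $(1-\alpha)^{-1}$. Block inversion therefore bounds $\lambda_{\max}(\Sigma)=\|\Gamma\|^2$ in terms of $\nu$ alone. Moreover $s=h\asymp n$, $\beta^2=h^{-\nu}$, and $\mathcal S_0\le(1-\alpha^2)^{-1}$. Thus $\eta\gtrsim(1-\alpha^2)n^{-\nu}$, and (2) gives the ordering claim. ∎

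## Appendix D. Proof of Theorem 4.5

### D.1 Setup

OLS is equivariant under rescaling of the nodes, so assume $\sigma_a=1$ for all $a$. Then $\|u\|_\Sigma=\|\Gamma u\|$. Label the nodes compatibly, and put $\mathcal F_b=\sigma(\boldsymbol\varepsilon_1,\dots,\boldsymbol\varepsilon_b)$. Below, "with high probability" means with failure probability at most $p^{-6}$. Each part of the theorem uses at most five such events.

For a fixed $F\subseteq V$, let $\widetilde B$ have column $\widehat B_{\cdot b}$ when $b\in F$ and column $B_{\cdot b}$ otherwise. Put $\widetilde\Gamma=(I-\widetilde B)^{-1}$. The identity $\widetilde\Gamma-\Gamma=\widetilde\Gamma(\widetilde B-B)\Gamma$ gives
$$
(\widetilde\Gamma-\Gamma)u=\sum_{b\in F}(\Gamma u)_b\,\zeta_b,\qquad \zeta_b=\widetilde\Gamma(\widehat B_{\cdot b}-B_{\cdot b}).\tag{9}
$$
Let $P$ be the parent set of $b$. Both $\mathbf X_P$ and $\widetilde\Gamma_{\cdot P}$ are $\mathcal F_{b-1}$-measurable, so
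$$
\zeta_b\mid\mathcal F_{b-1}\sim N(0,K_b),\qquad K_b=\widetilde\Gamma_{\cdot P}(\mathbf X_P^\top\mathbf X_P)^{-1}\widetilde\Gamma_{\cdot P}^\top,
$$
with $K_b=0$ if $P$ is empty. This matrix has rank at most $d$ and is supported on the ancestors of $b$. Its norm is
$$
\|K_b\|=\sup_{u\ne0,\ \operatorname{supp}u\subseteq P}\frac{\|\widetilde\Gamma u\|^2}{n\|u\|_n^2}.\tag{10}
$$
Multiply $\zeta_b$ and $K_b$ by the predictable indicator $\mathbf 1\{\|K_b\|\le9/n\}$ to obtain $\zeta_b^\circ$ and $K_b^\circ$. Define $M(u)=\sum_{b\in F}(\Gamma u)_b\zeta_b^\circ$.

### D.2 Stability of the Fitted Total Effects

**Lemma D.1.** *If $n\ge C(d+\log p)$, then with probability at least $1-2p^{-6}$, we have $(\widetilde\Gamma-\Gamma)u=M(u)$ for all $u$.*

*Proof.* By Lemma A.2, with high probability $\|u\|_n\ge\|\Gamma u\|/2$ for every $u$ supported on a parent set.

For each parent set, take a $1/2$-net of the unit sphere for $\|\Gamma\cdot\|$, with at most $5^d$ points. Apply part 1 of Lemma A.3 at each net point, with $\kappa\le9/n$ and $t=d\log5+7\log p$. With high probability, $\|M(u)\|\le1/4$ on all these nets. By linearity, $\|M(u)\|\le\|\Gamma u\|/2$ for every $u$ supported on a parent set.

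On these two events, we show by induction that no increment is truncated. Suppose none is truncated before $b$. If $u$ is supported on the parents of $b$, then $(\Gamma u)_c=0$ for $c\ge b$. Equation (9) therefore gives $(\widetilde\Gamma-\Gamma)u=M(u)$, and so $\|\widetilde\Gamma u\|\le\frac32\|\Gamma u\|$. By (10), $\|K_b\|\le9/n$, which completes the induction. ∎

### D.3 Completion of the Proof

Each $n\widehat\sigma_a^2$ is chi-square with between $n-d$ and $n$ degrees of freedom. Hence, with high probability,
$$
\max_a|\widehat\sigma_a^2-1|\lesssim\sqrt{\log p/n}+d/n.\tag{11}
$$

**A fixed ancestral set.** Take $F=V\setminus S$ and $y=(\widetilde\Gamma-\Gamma)e_j$. Paths from nodes outside $S$ stay outside $S$, so $\widetilde\Gamma_{aj}=\widehat\Gamma_{aj}$ for $a\notin S$.

The model with coefficients $\widetilde B$ has the true equations on $S$ and, by (1), has regression vector $\widehat\theta$. Consequently $\widehat\theta^\top X=\sum_{a\in S}\widetilde\Gamma_{aj}\varepsilon_a$ as linear forms. This gives
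$$
\|\widehat\theta-\theta\|_\Sigma^2=\|y_S\|^2,\qquad
\sum_{a\notin S}\widehat\Gamma_{aj}^2=\mathcal S+2g^{\star\top}y+\|y_F\|^2.
$$
On the event of Lemma D.1, $y=M(e_j)$. Parts 1 and 2 of Lemma A.3 apply to $M(e_j)$ with $\kappa=9\mathcal S/n$. Each with high probability, they give
$$
\|M(e_j)\|^2\lesssim\mathcal S\,\frac{d+\log p}{n},\qquad |g^{\star\top}M(e_j)|\lesssim\mathcal S\sqrt{\frac{\log p}{n}}.
$$
Together with (11), this proves part 1.

**All ancestral sets.** Take $F=V$, and let $\operatorname{De}(a)$ be the set of proper descendants of $a$. On the event of Lemma D.1,
$$
\widehat\Gamma_{aj}-\Gamma_{aj}=\sum_{b\in\operatorname{De}(a)}\Gamma_{bj}(\zeta_b^\circ)_a.
$$
Apply part 3 of Lemma A.3 to the right side, with $t=8\log p$ and
$$
Q_{aj}=\sum_{b\in\operatorname{De}(a)}\Gamma_{bj}^2(K_b^\circ)_{aa},\qquad
\kappa_{aj}=\frac9n\sum_{b\in\operatorname{De}(a)}\Gamma_{bj}^2.
$$
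With high probability, the square of the right side is at most $C(Q_{aj}+\kappa_{aj}/p)\log p$ for all $a,j$. This event does not depend on $S$.

For any ancestral $S$ and $a\notin S$, we have $\operatorname{De}(a)\cap S=\emptyset$. Hence $\kappa_{aj}\le9\mathcal S_j(S)/n$ and
$$
\sum_{a\notin S}Q_{aj}\le\sum_{b\notin S}\Gamma_{bj}^2\operatorname{tr}K_b^\circ\le\frac{9d}{n}\mathcal S_j(S).
$$
Therefore, simultaneously for all ancestral $S$ and $j\notin S$,
$$
\sum_{a\notin S}(\widehat\Gamma_{aj}-\Gamma_{aj})^2\lesssim\frac{d\log p}{n}\,\mathcal S_j(S).
$$
Expanding $\sum_{a\notin S}\widehat\Gamma_{aj}^2$, applying Cauchy–Schwarz, and using (11) proves part 2. ∎
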